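# The Value of Order in Subspace Segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately noisy data from a sequentially ordered union of subspaces can be segmented. In the Gaussian model with runs of about $L$ samples, the minimax clustering error has order $\min\{1,w/L\}$, up to one sample per run. The quantity $w$ is explicit in the dimensions, the noise level, the angles between the subspaces and the number of samples per subspace. It follows two different formulas, with a jump at a critical sample size. Methods that ignore order have constant error once $w$ exceeds a constant. When each subspace occurs once, the optimal rate is attained in time linear in the length of the sequence. When subspaces reoccur, we give low-degree evidence that the full benefit of order is computationally out of reach.

## 1. Introduction

Video frames, motion capture poses and spectra along a drill core are high dimensional, but they often lie near a union of low dimensional subspaces. Given such samples $X=[x_1,\dots,x_N]\in\mathbb R^{D\times N}$, subspace segmentation asks for the label $l_t$ of the subspace behind each $x_t$.

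In these examples the labels come in runs. Tierney, Guo and Gao [1] exploited this in Ordered Subspace Clustering (OSC), and found experimentally that it tolerates much more noise than methods which ignore order. They distinguished *unique and connected* subspaces, each occupying one run, from subspaces that *reoccur*. Their work leaves open how much order can help, and whether the whole benefit can be obtained efficiently.

The main contribution of this paper is the minimax clustering error in both settings (Theorem 1). The result is non-asymptotic, has no logarithmic factors, and allows intersecting subspaces of any dimension up to $D/2$. A single quantity $w$, the number of samples by which a boundary is uncertain, governs the answer. Order-blind methods need $w=O(1)$, whereas with order $w=o(L)$ is necessary and sufficient as $L\to\infty$. For reoccurring lines we also find the sharp statistical threshold and the sharp low-degree threshold, and they differ (Theorem 2).

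## 2. Prior and Related Work

### 2.1 Subspace Clustering

Guarantees under noise are known for Sparse Subspace Clustering [2] and for thresholding [3]. Both methods are order-blind. OSC [1] and its successors, such as [4], penalise differences between neighbouring coefficient vectors. We know of no earlier optimal error rate for the ordered problem. Our algorithms are new, and we make no claim about the OSC objective itself.

### 2.2 Change Points and Persistent Labels

Wang, Yu and Rinaldo [5] localise general covariance changes, optimally in operator norm up to a logarithm. In the notation below they need $L\theta^2\|P-Q\|^2\gtrsim(1+\theta)^2D\log N$, which forces $L\gtrsim D\log N$. Our conditions are polynomially weaker and can hold when $L$ is below the subspace dimension. Related work treats covariance tests [6, 7], breaks in factor models [8], and tests of equality of subspaces [9, 10].

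The closest clustering result is that of Kaddouri and Ndaoud [11], for a slowly switching chain with two Gaussian *means*. Our formula $w_+$ has the same shape as the reciprocal of their effective signal strength. The second regime $w_-$, the jump and the computational gap do not occur in their results.

### 2.3 Techniques

Removing bias by adding imaginary noise is due to Stefanski [12]. Splitting a Gaussian observation into two independent ones is known as data fission [13]. Xia [14] corrects the bias of singular subspaces that are consistently estimable, which we do not assume. Our lower bounds build on the second moment method for spiked models [15] and on the low-degree method [16]. A similar time trade-off is known for sparse PCA [17].

## 3. The Ordered Subspace Model

Let $2d\le D$ and identify each subspace with its rank $d$ orthogonal projector. The samples are independent, with

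$$x_t=a_t+n_t,\qquad a_t\sim N(0,\theta P_{l_t}),\qquad n_t\sim N(0,I_D),$$

where $a_t$ and $n_t$ are independent and $\theta>0$. Write $\Sigma_P=I+\theta P$ and

$$\operatorname{dist}(P,Q)^2=d-\operatorname{tr}PQ=\tfrac12\|P-Q\|_F^2 .$$

This is the sum of the squared sines of the principal angles. All runs have length in $[L,2L]$, and their positions are unknown. There are two settings, in each of which $T$ is the order of the number of samples per subspace.

- **Unique and connected.** Every run has its own label, neighbouring subspaces are at distance at least $\delta$, and $N\ge4L$. The number of runs is unknown. Put $T=L$.
- **Reoccurring.** There are $k\ge2$ subspaces at pairwise distance at least $\delta$. Put $T=N/k$. We assume $T\ge4L$ and that every label is used at least $T/4$ times.

The subspace clustering error (SCE) is the fraction of misclassified samples under the best one-to-one matching of labels. Let $\mathrm{Risk}$ be the minimax expected SCE over randomised methods that know $d,\theta,L,\delta$, and $k$ in the second setting. A method is *order-blind* if permuting its input permutes its output, in distribution. Constants, including those in $\lesssim$ and $\asymp$, are absolute in the first setting and depend only on $k$ in the second.

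Define $\kappa=\theta^2/(1+\theta)$ and

$$T_*=\frac{D+d(1+\theta)^2}{\theta^2},\qquad w_-=\frac{T_*^2}{T\delta^4},\qquad w_+=\frac1{\kappa\delta^2}+\frac{dD}{T\kappa^2\delta^4}.$$

**Theorem 1.** *There are constants $c_0,C_0>0$ such that the following holds in both settings whenever $0<\delta^2\le c_0d$. Put $w=w_-$ if $T\le c_0T_*$, and $w=w_+$ if $T\ge C_0T_*$. Then*

$$\mathrm{Risk}+\frac1L\ \asymp\ \min\Big\{1,\frac{1+w}{L}\Big\}.$$

*If $w\ge C_0$, every order-blind method has worst-case expected SCE $\gtrsim1$.*

*For $c_0T_*<T<C_0T_*$, the upper bound holds with $w_-$ and the lower bounds hold with $w_+$. The upper bounds hold for all $\delta^2\le d$.*

Two examples with $T=L$ illustrate the result. For $L\le c_0T_*$, the error vanishes as soon as $\delta^2\gg T_*/L$ and $L\to\infty$, even if a run is too short to span its subspace. For fixed $d$ and $\theta$, the error stays bounded below when $L\le c_0T_*$, while at $L=C_0T_*$ it vanishes for all $\delta^2\gg D^{-1/2}$.

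Sections 4 and 5 prove the upper bounds, and Section 6 proves the lower bounds.

## 4. Sketching a Subspace

For a symmetric matrix $C$, define the *score* $y(x;C)=x^\top Cx-\operatorname{tr}C$. If $x\sim N(0,\Sigma_R)$, the score has mean and variance

$$\mu_R=\theta\langle R,C\rangle,\qquad V_R=2\|C\|_R^2,\qquad\text{where }\|C\|_R=\|\Sigma_R^{1/2}C\Sigma_R^{1/2}\|_F .$$

The choice $C=P-Q$ separates $P$ from $Q$. We replace each projector by a *sketch*, computed from $n$ samples with $T/64\le n\le T$. A sketch may be far from its projector, provided that its errors average out in the score.

**Algorithm 1 (sketch of $X\in\mathbb R^{D\times n}$).**

1. If $T<C_0T_*$, return $S=(XX^\top/n-I)/\theta$.
2. Otherwise draw standard Gaussian matrices $Z\in\mathbb R^{D\times n}$ and $Z'\in\mathbb R^{D\times d}$.
3. Let $V$ hold the top $d$ right singular vectors of $X'=X+Z$.
4. Put $Y=(X-Z)V+\mathrm i\sqrt2Z'$ and return $S=\operatorname{Re}\,Y(Y^\top Y)^{-1}Y^\top$.

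Transposes carry no complex conjugation. In this section and the next, $w=w_-$ when step 1 is used and $w=w_+$ otherwise.

### 4.1 Error Analysis for the Sketches

We use standard bounds [18]. With probability at least $1-2e^{-t^2/2}$, an $a\times b$ standard Gaussian matrix $G$ has its singular values in $\sqrt a\pm(\sqrt b+t)$, and hence

$$\|G^\top G-aI\|\lesssim\sqrt a(\sqrt b+t)+(\sqrt b+t)^2. \tag{1}$$

**Lemma 1.** *Let all columns of $X$ come from $P$, with signal part $A$. If $n/T_*$ exceeds a large constant, then $\sigma_d(AV)^2\ge n\kappa/8$ with probability at least $1-C\exp(-cn\theta^2/(1+\theta)^2)$.*

*Proof.* Write $X'=A+W'$, where $W'$ has $N(0,2)$ entries. Choose a large constant $\theta_0$, then a small constant $\eta$. Assume $n\ge T_*/\eta^2$ and take $t=\eta\sqrt n\,\theta/(1+\theta)$. Then $\sqrt d\le t$ and $\sqrt D\le\eta\theta\sqrt n$.

Suppose $\theta\ge\theta_0$. We have $\sigma_d(A)^2\ge\theta n/2$ and $X'^\top X'=A^\top A+2DI+E$, where

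$$\|E\|\le2\|A\|\|PW'\|+\|W'^\top W'-2DI\|\lesssim\sqrt\theta\,n+\sqrt{Dn}+n .$$

So $\|E\|\le\theta n/8$. Every unit $v$ in the range of $V$ satisfies $\|Av\|^2\ge\sigma_d(A)^2-2\|E\|\ge\theta n/4$.

Suppose $\theta<\theta_0$. Apply (1) to the vectors $(a_t,x_t')\in\mathbb R^{2D}$. Since $(\sqrt D+t)/\sqrt n\le2\eta\theta$,

$$\|X'X'^\top/n-2I-\theta P\|\le\theta/8,\qquad\|AX'^\top/n-\theta P\|\le\theta/8 .$$

A unit $v$ in the range of $V$ equals $X'^\top u/\|X'^\top u\|$ for a unit $u$ in the top left singular space. The first bound gives $\|Pu\|^2\ge3/4$ and $\|X'^\top u\|^2\le2n(1+\theta)$. The second then gives $\|AX'^\top u\|\ge n\theta/2$. Hence $\|Av\|^2\ge n\kappa/8$. ∎

The next lemma is the key step. It needs only $s^2\gtrsim\sqrt{dD}$, although the noise has norm about $\sqrt D$.

**Lemma 2.** *Let $M\in\mathbb R^{D\times d}$ have range $P$ and $\sigma_d(M)\ge s$, where $s^2/\sqrt{dD}$ exceeds a large constant. Let $Y=M+\Xi$, where $\Xi$ has independent standard Gaussian real and imaginary parts. Put $E=\operatorname{Re}\,Y(Y^\top Y)^{-1}Y^\top-P$. There is an event $\mathcal G$ with $\Pr(\mathcal G^c)\lesssim\exp(-c\min\{s^2,s^4/D\})$ such that, for every symmetric $C$,*

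$$\mathbb E\langle C,E\rangle^21_{\mathcal G}\lesssim\frac D{s^4}\|PCP\|_F^2+\frac1{s^2}\|P^\perp CP\|_F^2+\frac d{s^4}\|P^\perp CP^\perp\|_F^2. \tag{2}$$

*Proof.* Split the coordinates according to $P$ and $P^\perp$, with indices 0 and 1. Let

$$\mathcal G=\{\|\Xi_0\|\le s/2,\ \|\Xi_1^\top\Xi_1\|\le s^2/8\}.$$

The matrix $\Xi_1^\top\Xi_1$ has mean zero. Applying (1) to $[\operatorname{Re}\Xi_1,\operatorname{Im}\Xi_1]$, and the singular value bound to $\Xi_0$, with $t=c\min\{s,s^2/\sqrt D\}$ gives the probability claim.

Condition on $\Xi_0$ with $\|\Xi_0\|\le s/2$. Put $B=M_0+\Xi_0$, $K=\Xi_1B^{-1}$ and $J=(I+K^\top K)^{-1}$. On $\mathcal G$ we have $\|B^{-1}\|\le2/s$, $\|K^\top K\|\le1/2$, $\|J\|\le2$ and

$$E=\operatorname{Re}\begin{bmatrix}J-I&JK^\top\\KJ&KJK^\top\end{bmatrix}.$$

*Upper block.* On the complex ball $\|\Gamma\|\le s^2/8$, define

$$F(\Gamma)=\operatorname{tr}C_{00}\big[(I+B^{-\top}\Gamma B^{-1})^{-1}-I\big].$$

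This function is holomorphic, vanishes at 0, and is $16\|C_{00}\|_F/s^2$-Lipschitz in Frobenius norm. Let $\Pi$ be the nearest-point map onto the ball, and put $f=F(\Pi(\Xi_1^\top\Xi_1))$. The map $\Pi$ is 1-Lipschitz and commutes with multiplication by $e^{\mathrm i\phi}$. The law of $\Xi_1$ is invariant under that multiplication, so the mean value property gives $\mathbb Ef=F(0)=0$.

Also $\|\nabla f\|\lesssim\|C_{00}\|_F\|\Xi_1\|/s^2$. The Gaussian Poincaré inequality yields $\mathbb E|f|^2\lesssim\|C_{00}\|_F^2D/s^4$. On $\mathcal G$ we have $\operatorname{Re}f=\langle C_{00},E_{00}\rangle$.

*Off-diagonal block.* Replacing $\Xi_1$ by $O\Xi_1$, with $O$ real orthogonal, preserves its law, $\mathcal G$ and $J$. It maps $E_{10}$ to $OE_{10}$. Therefore

$$\mathbb E\langle C_{10},E_{10}\rangle^21_{\mathcal G}\le\frac{\|C_{10}\|_F^2}{D-d}\,\mathbb E\|E_{10}\|^21_{\mathcal G}\lesssim\frac{\|C_{10}\|_F^2}{s^2}.$$

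*Lower block.* The same substitution maps $E_{11}$ to $OE_{11}O^\top$. If $D-d\ge2$, the traceless symmetric matrices form an irreducible representation of dimension $\gtrsim D^2$. Since $\mathbb E\|E_{11}\|_F^21_{\mathcal G}\lesssim d\,\mathbb E\|K\|^4\lesssim dD^2/s^4$, the traceless part of $C_{11}$ contributes $\lesssim\|C_{11}\|_F^2d/s^4$.

Finally $\operatorname{tr}E_{11}=-\operatorname{tr}E_{00}$ has second moment $\lesssim dD/s^4$ on $\mathcal G$, by the upper block bound. The scalar part of $C_{11}$ multiplies this by $(\operatorname{tr}C_{11})^2/(D-d)^2\le\|C_{11}\|_F^2/(D-d)$. ∎

**Lemma 3.** *Let $C=S-S'$, where $S$ and $S'$ are sketches from $P$ and $Q$. Put $\Delta=\operatorname{dist}(P,Q)$ and $\gamma=\max\{\delta,\Delta\}$. There is an event $\mathcal H$, determined by the inputs and randomness of the sketches, with $\Pr(\mathcal H^c)\lesssim(1+w)/T$, on which*

$$|\mu_P-\theta\Delta^2|\le\theta\gamma^2/4,\qquad|\mu_Q+\theta\Delta^2|\le\theta\gamma^2/4 .$$

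*Moreover $\mathbb E(V_P+V_Q)1_{\mathcal H}\lesssim(1+w)\theta^2\gamma^4$.*

*Proof.* Let $E=S-P$ and $R\in\{P,Q\}$. By symmetry and Markov's inequality, it suffices to find an event $\mathcal G$ with $\Pr(\mathcal G^c)\lesssim(1+w)/T$ and

$$\mathbb E\langle R,E\rangle^21_{\mathcal G}\lesssim\frac{w\gamma^4}T,\qquad\mathbb E\|E\|_R^21_{\mathcal G}\lesssim w\theta^2\gamma^4,\qquad\|P-Q\|_R^2\lesssim(1+w)\theta^2\gamma^4. \tag{3}$$

Expanding $\Sigma_R$ gives

$$\|P-Q\|_R^2=2(1+\theta)\Delta^2+\theta^2\|R(P-Q)R\|_F^2\le2(1+\theta)\Delta^2+\theta^2\min\{\Delta^2,\Delta^4\}. \tag{4}$$

*Case $T<C_0T_*$.* Take $\mathcal G$ to be the sure event. Here $w\delta^4=T_*^2/T\gtrsim T_*$. Gaussian fourth moments give

$$\mathbb E\langle R,E\rangle^2\le\frac{2d(1+\theta)^2}{n\theta^2}\le\frac{2T_*}n,\qquad\mathbb E\|E\|_R^2\le\frac{2(\operatorname{tr}\Sigma_P\Sigma_R)^2}{n\theta^2}\le\frac{2\theta^2T_*^2}n .$$

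The right side of (4) is $\lesssim d(1+\theta)^2\le\theta^2T_*$. This proves (3).

*Case $T\ge C_0T_*$.* The noise in $X-Z$ is independent of $(A,X')$. Condition on $(A,X')$ in the event of Lemma 1, and apply Lemma 2 to $Y/\sqrt2$ with $s^2=n\kappa/16\asymp T\kappa$. This is allowed because

$$T\kappa\ge C_0\Big(\frac D{1+\theta}+d(1+\theta)\Big)\ge2C_0\sqrt{dD}. \tag{5}$$

Put $m_0=T\theta^2/(1+\theta)^2\ge C_0d$. By (5) the total failure probability is $\lesssim e^{-cm_0}\lesssim m_0^{-2}$. This is $\lesssim1/T$ if $\theta\ge1$, and $\lesssim1/(T\kappa d)\le w/T$ otherwise.

Taking $C=R$ in (2) gives $dD/s^4+\Delta^2/s^2\lesssim w\gamma^4/T$. Next sum (2) over the symmetrised outer products of pairs of columns of $\Sigma_R^{1/2}$. Put $\alpha=\operatorname{tr}P\Sigma_R\le d(1+\theta)$ and $\beta=\operatorname{tr}P^\perp\Sigma_R\le D+\theta\Delta^2$. By (5), $d(1+\theta)\lesssim s^2$ and $\beta\lesssim(1+\theta)s^2$. So

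$$\mathbb E\|E\|_R^21_{\mathcal G}\lesssim\frac{D\alpha^2}{s^4}+\frac{\alpha\beta}{s^2}+\frac{d\beta^2}{s^4}\lesssim(1+\theta)\Big(\frac{dD}{s^2}+\gamma^2\Big)\lesssim w\theta^2\gamma^4 .$$

The last part of (3) follows from (4), as $w\theta^2\gamma^4\ge(1+\theta)\gamma^2$. ∎

## 5. Segmentation

We may assume that $L$ exceeds a large constant, since the upper bound is otherwise trivial. A boundary between samples $\tau$ and $\tau+1$ is said to lie in the block containing $\tau$.

**Lemma 4.** *Let $y_1,y_2,\dots$ be i.i.d. scores with mean $\mu>0$ and variance $V$. The largest $j\ge0$ with $y_1+\dots+y_j\le0$ has expectation $\lesssim v:=V/\mu^2$.*

*Proof.* A Gaussian quadratic form has fourth central moment at most $15V^2$. By Doob's inequality, some $j\in[2^i,2^{i+1})$ has a nonpositive sum with probability $\lesssim v^24^{-i}$. Finally $\sum_{i\ge0}2^i\min\{1,v^24^{-i}\}\lesssim v$. ∎

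### 5.1 Unique and Connected Subspaces

**Algorithm 2.**

1. Cut the sequence into blocks of $\ell=\lfloor L/10\rfloor$ samples, and compute the sketch $S_b$ of each full block.
2. Using $C=S_{b-2}-S_{b+2}$, flag block $b$ if the average score in block $b-1$ exceeds that in block $b+1$ by more than $\theta\delta^2$.
3. If $b$ is flagged and $b-4,\dots,b-1$ are not, use $C=S_{b-1}-S_{b+3}$ and place a boundary where the cumulative score over blocks $b,b+1,b+2$ is largest.
4. Give each resulting interval its own label.

**Proposition 1.** *Algorithm 2 has expected SCE $\lesssim r:=(1+w)/L$.*

*Proof.* The samples being scored are independent of the sketches used to score them. If no boundary lies in blocks $b-2,\dots,b+2$, the statistic in step 2 has conditional mean zero. If a boundary lies in block $b$, it has conditional mean at least $3\theta\Delta^2/2$ on $\mathcal H$. Its conditional variance is $(V_P+V_Q)/\ell$ in both cases. By Lemma 3 and Chebyshev's inequality, a false flag in the first case and a missed flag in the second have probability $\lesssim r$.

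Let a boundary $\tau$ lie in block $b^*$. For each $b\in\{b^*-2,b^*-1,b^*\}$, let $\hat\tau_b$ be the maximiser in step 3, whether or not $b$ is flagged. The two sketches involved come from the two runs adjacent to $\tau$. Apply Lemma 4 leftwards and rightwards from $\tau$, and then Lemma 3:

$$\mathbb E|\hat\tau_b-\tau|\lesssim\ell\Pr(\mathcal H^c)+\frac{\mathbb E(V_P+V_Q)1_{\mathcal H}}{\theta^2\Delta^4}\lesssim1+w .$$

Now fix a run. Except with probability $\lesssim r$, neither kind of mistake occurs within ten blocks of it. Boundaries are at least ten blocks apart. So step 3 then acts exactly once for each boundary of the run, at one of the three values of $b$ above, and nowhere between them. Match the run to the resulting interval. Its expected number of misclassified samples is $\lesssim Lr+1+w$, and there are at most $N/L$ runs. ∎

### 5.2 Reoccurring Subspaces

Here a sketch must pool many runs whose labels are unknown. We try every pooling and validate each one on held-out samples.

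Put $g=\lfloor L/(1024k)\rfloor$, $\ell=4g$ and $m=\lfloor T/(8\ell)\rfloor$. Cut the sequence into blocks of $\ell$ samples, and call a block *clean* if no boundary lies in it. Then $m\ge128$, there are at most $16km$ blocks, at most $m/4$ of them are not clean, and every label has at least $m$ clean blocks. Sample $t$ belongs to *fold* $t\bmod4$.

**Algorithm 3.**

1. A *candidate* is a tuple of disjoint sets $\mathcal A_1,\dots,\mathcal A_k$ of $m$ blocks each. For every candidate, compute sketches $S_a$ from fold 0 of $\mathcal A_a$.
2. For a block $\beta$, let $Y_{ab}$ and $Y'_{ab}$ be its average scores under $S_a-S_b$ on folds 1 and 2. Put $\rho_\beta(a)=\max_{b\ne a}(Y_{ab}-Y'_{ab})^2/(Y_{ab})_+^2$. A zero denominator gives $\infty$.
3. Select the candidate minimising $\hat q=\max_a\operatorname{median}_{\beta\in\mathcal A_a}\rho_\beta(a)$, using the lower median.
4. Give each block the provisional label $a$ maximising the sum of $y(x_t;S_a)$ over its fold 3.
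5. Suppose the left and right neighbours of a block have provisional labels $a$ and $b$. Label the block $a$ up to the maximiser of its cumulative fold 3 score under $S_a-S_b$, and $b$ afterwards. The two end blocks keep their provisional labels, and leftover samples follow the last block.

**Proposition 2.** *Algorithm 3 has expected SCE $\lesssim(1+w)/L$.*

*Proof.* Condition on all sketches. For a candidate, let $\mu_i^{ab}$ and $V_i^{ab}$ be the mean and variance of the score under $S_a-S_b$ of a sample with label $i$. Define

$$q(a,i)=\min\Big\{1,\ \max_{b\ne a}\frac{V_i^{ab}}{g(\mu_i^{ab})_+^2}\Big\},\qquad q=\max_a\min_iq(a,i).$$

*One block.* Let $\beta$ be clean with label $i$, and let $t\ge1$. We claim

$$\Pr\big(\rho_\beta(a)\le q(a,i)/t\big)\lesssim t^{-1/8}, \tag{6}$$

$$\Pr\big(\rho_\beta(a)>t\,q(a,i)\big)\lesssim1/t\quad\text{if }t\,q(a,i)<1. \tag{7}$$

For (6), take $b$ attaining the maximum, drop the indices and put $\sigma^2=V/g$. If $\sigma=0$ then $\rho_\beta(a)=\infty$. Otherwise the event implies $|Y-Y'|\le t^{-1/2}(\sigma+|Y-\mu|)$. So either $|Y-\mu|>t^{1/4}\sigma$ or $|Y-Y'|\le2t^{-1/4}\sigma$. Chebyshev's inequality handles the first case. The second follows from the Carbery–Wright inequality [19], which states that $\Pr(|f|\le\epsilon\|f\|_2)\lesssim\sqrt\epsilon$ for a nonzero quadratic polynomial $f$ of Gaussians. For (7), apply Chebyshev's inequality to the events $Y<\mu/2$ and $(Y-Y')^2>t\,q(a,i)\mu^2/4$, for every $b$.

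*Selection.* If a candidate has $\hat q\le q/t$, then for the $a$ attaining $q$ at least $m/4$ clean blocks of $\mathcal A_a$ satisfy the event in (6). Blocks are independent. So this happens for some candidate with probability at most

$$(k+1)^{16km}\,2^m(Ct^{-1/8})^{m/4}\le(C'/t)^{m/32}.$$

As $m\ge128$, this probability is $\lesssim t^{-4}$.

Fix a candidate in which each $\mathcal A_a$ consists of clean blocks of label $a$, and put $q^\circ=\max_aq(a,a)$. If $tq^\circ<1$, then (7) shows that it has $\hat q>tq^\circ$ with probability at most $k2^m(C/t)^{m/2}$, and so with probability $\lesssim t^{-4}$. The selected candidate therefore satisfies $\Pr(q>t^2q^\circ)\lesssim t^{-4}$ for all $t\ge1$. Integrating this tail, and then averaging over the sketches with Lemma 3, gives

$$\mathbb Eq\lesssim\mathbb Eq^\circ\lesssim(1+w)/L .$$

*Labelling.* Condition on the selected candidate, which is independent of fold 3. If $q=1$, bound the SCE by $q$. If $q<1$, each $a$ has a label $i$ with $q(a,i)\le q$, and then $\mu_i^{ab}>0$ for all $b\ne a$. Since $\mu_i^{ab}=-\mu_i^{ba}$, the map $a\mapsto i$ is a bijection. Use it to match the labels.

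A clean block receives a wrong provisional label with probability at most $kq$. At most one of any three consecutive blocks is not clean. If the clean neighbours of a block are labelled correctly, its errors in step 5 form an interval starting at the true boundary or at an end of the block. Its length is controlled by one of $O(k)$ fixed random walks as in Lemma 4, each with $v\le gq$. So each block has $\lesssim1+\ell q$ errors in expectation, and the expected SCE is $\lesssim1/L+\mathbb Eq$. ∎

## 6. Lower Bounds

Put $H=L$ in the first setting and $H=N$ in the second, so that $H\asymp T$. Given a prior $\pi$ on pairs $(P,Q)$, draw $H$ samples from $P$, $H$ samples from $Q$, and $n$ further samples. Call $\pi$ *$n$-confusing* if:

- it is invariant under simultaneous rotation;
- $\operatorname{dist}(P,Q)<\delta$ has probability at most $1/20$;
- the laws of the data when the further samples come from $P$ and from $Q$ are within $1/2$ in total variation.

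We repeatedly use a consequence of Markov's inequality.

$(*)$ If each of $h$ nonnegative variables is below $y$ with probability at most $\epsilon$, then their sum is below $hy/2$ with probability at most $2\epsilon$.

**Lemma 5.** *If an $n$-confusing prior exists with $1\le n\le L$, then $\mathrm{Risk}\gtrsim n/L$. If $n=1$, every order-blind method has worst-case expected SCE $\gtrsim1$.*

*Proof.* Let $P$ be uniformly random with a uniformly random orthonormal basis $u_j$, and let $P'$ be fixed. Then $\operatorname{dist}(P,P')^2=\sum_j\|(I-P')u_j\|^2$, where $I-P'$ has rank at least $D/2$. By $(*)$, the probability that $\operatorname{dist}(P,P')<\delta$ is as small as we wish when $c_0$ is small.

A *cell* consists of $L$ samples from $P$, then $n$ middle samples, then $L$ samples from $Q$. An independent fair bit decides whether the middle samples come from $P$ or $Q$.

In the first setting, use $\lfloor(N-L)/(3L)\rfloor$ cells with independent pairs from $\pi$. Fill the rest with admissible runs from fixed, alternately orthogonal subspaces. Condition on all required separations. Given the other cells, the pair in one cell then has law $\pi$ conditioned on an event of probability at least $17/20$.

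In the second setting, draw $(P_1,P_2)$ from $\pi$ and the other subspaces uniformly. Condition on separation, which again has probability at least $17/20$. Repeat $\lfloor(N-L)/((k+1)L)\rfloor$ times a cell for $(P_1,P_2)$ followed by a run of length $L$ from each other subspace. Fill the rest with alternating runs from $P_1$ and $P_2$.

In both cases there are $\gtrsim N/L$ cells. Even given the other bits, the two values of a cell's bit give laws within $1/2+2\cdot3/20=4/5$ in total variation. So every guess of the bit errs with probability at least $1/10$.

Guess the bit by comparing the most common output labels in the first and middle parts of the cell. Let $e_1$ and $e_2$ count the misclassified samples in those parts. The guess is right if $e_1<L/2$ and $e_2<n/2$. Hence

$$1/10\le2\,\mathbb Ee_1/L+2\,\mathbb Ee_2/n .$$

Each cell therefore has $\gtrsim n$ errors in expectation.

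For an order-blind method with $n=1$, break ties between optimal matchings at random. The middle sample is exchangeable with the other $L$ samples of its run. So $\mathbb Ee_2$ is at most $1/L$ times the expected number of errors in the cell, and that number is $\gtrsim L$. ∎

**Lemma 6.** *For every $T$, an $n$-confusing prior exists whenever $1\le n\le cw_+$.*

*Proof.* Let $p=d(D-d)$ and let $A_0$ be a large constant. Let $K\in\mathbb R^{(D-d)\times d}$ have independent $N(0,\epsilon^2)$ entries, with $p\epsilon^2=A_0\delta^2$. Let $P(K)$ project onto the graph of $K$. Then

$$\operatorname{dist}(P(K),P(K'))=\|(I+K'K'^\top)^{-1/2}(K-K')(I+K^\top K)^{-1/2}\|_F .$$

This is always at most $\|K-K'\|_F$, and at least half of that when $\|K\|,\|K'\|\le1$. Also $\mathbb E\|K\|\le2\sqrt{A_0c_0}$. So independent $K,K'$ give the required separation when $A_0$ is large and $c_0$ is small. A common random rotation makes the prior invariant and cannot increase total variation, so we ignore it.

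One sample has Kullback–Leibler divergence

$$\mathrm{KL}\big(N(0,\Sigma_P)\,\|\,N(0,\Sigma_Q)\big)=\kappa\operatorname{dist}(P,Q)^2/2 .$$

Let $X_1$ and $X_2$ hold $H$ and $n$ samples from the same $P(K)$. By convexity, $I(K;X_1)\le A_0H\kappa\delta^2$ and $I(X_1;X_2)\le I(K;X_2)\le A_0n\kappa\delta^2$.

Talagrand's inequality [20] states that $W_2^2(\nu,\nu_0)\le2\epsilon^2\mathrm{KL}(\nu\|\nu_0)$ for $\nu_0=N(0,\epsilon^2I)$ and every law $\nu$. Couple the posterior of $K$ given $X_1$ optimally with the prior. Convexity of the divergence gives

$$I(X_1;X_2)\le\frac{n\kappa}2\,\mathbb EW_2^2\le n\kappa\epsilon^2I(K;X_1)\le\frac{A_0^2nH\kappa^2\delta^4}p .$$

Together the two bounds give $I(X_1;X_2)\lesssim n/w_+$. By Pinsker's inequality, both hypotheses are within $1/4$ of the law in which the three groups of samples use three independent subspaces. ∎

For the regime $T\le c_0T_*$ we first treat a single spike. Let $\nu\ge2$ and $\beta>-1$. Let $\mathsf M_n$ be the law of $n$ samples from $N(0,I_\nu+\beta uu^\top)$, where $u$ is one uniformly random unit vector.

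**Lemma 7.** *If $n\le H$ and $\beta^2H\le c\nu$, then*

$$\mathrm{TV}(\mathsf M_{H+n},\mathsf M_H\otimes\mathsf M_n)\lesssim\beta^2\sqrt{Hn}/\nu .$$

*This distance also tends to zero if $\beta>0$ is fixed, $H\to\infty$, $\limsup\beta^2H/\nu<1$ and $n/\nu\to0$.*

*Proof.* If $\beta>0$, write the signals as $\sqrt\beta z_tu$ with $z_t\sim N(0,1)$. Condition on the sums $\rho_1,\rho_2$ of $z_t^2$ over the two groups, and put $a=\beta^2\rho_1^2/H$ and $b=\beta^2\rho_2^2/n$. If $\beta<0$, put $a=\beta^2H$ and $b=\beta^2n$.

Let $f_u,g_u$ be the likelihood ratios of the two groups against pure noise. Their inner products in $L^2$ of the noise law are functions $\psi_1(s),\psi_2(s)$ of $s=\langle u,u'\rangle$.

- For $\beta>0$, $\psi_1=\mathbb E\exp(\beta s\rho_1\omega)\le e^{as^2/2}$, where $\omega$ is a coordinate of a random unit vector in $\mathbb R^H$.
- For $\beta<0$, $\psi_1=(1-\beta^2s^2)^{-H/2}\le(1-s^2)^{-a/2}$.

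With $\Lambda=-\frac12\log(1-s^2)$, both cases give $1\le\psi_1\le e^{a\Lambda}$. Likewise $1\le\psi_2\le e^{b\Lambda}$.

The variable $1-s^2$ has law $\mathrm{Beta}(\frac{\nu-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{\nu-1}2,1)$. So

$$\Pr(1-s^2<y)\le y^{(\nu-1)/2}, \tag{8}$$

and $\Lambda$ is dominated by an exponential variable of rate $\nu-1$. For independent uniform $u,u',u''$, the products $\langle u,u'\rangle$ and $\langle u,u''\rangle$ are independent. Expanding the square therefore gives, when $a+b<\nu-1$,

$$\|\mathbb E_uf_ug_u-\mathbb E_uf_u\,\mathbb E_ug_u\|_2^2=\operatorname{Cov}(\psi_1,\psi_2)\le ab\,\mathbb E\Lambda^2e^{(a+b)\Lambda}\le\frac{2ab(\nu-1)}{(\nu-1-a-b)^3}.$$

The square root of this bounds the conditional total variation. The asymptotic claim follows from the law of large numbers.

For the first claim, the bound gives $\mathrm{TV}\lesssim\mathbb E\sqrt{ab}/\nu+\Pr(a+b>\nu/4)$, and $\mathbb E\sqrt{ab}=\beta^2\sqrt{Hn}$. The last probability is zero for $\beta<0$. For $\beta>0$ the event requires $\chi^2_j\ge y:=\sqrt{j\nu/(8\beta^2)}$ for $j=H$ or $j=n$. For small $c$ we have $y\ge10j$, so this has probability at most $2^{j/2}e^{-y/4}\lesssim y^{-2}\lesssim\beta^2/\nu$. ∎

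**Lemma 8.** *If $T\le c_0T_*$, an $n$-confusing prior exists whenever $1\le n\le\min\{L,cw_-\}$.*

*Proof.* Let $h=\lceil3200\delta^2\rceil\le\lceil d/2\rceil$. Split $\mathbb R^D$ into $h$ planes, $d-h$ coordinates common to $P$ and $Q$, and $D-d-h$ coordinates orthogonal to both. Of the two choices

$$(\nu,\beta)=(D-d-h+2,\ \theta),\qquad(\nu,\beta)=\Big(d-h+2,\ -\frac\theta{1+\theta}\Big),$$

take the one with larger $\nu/\beta^2$. Then $\nu/\beta^2\ge T_*/8$.

In each plane, independently, give $P$ and $Q$ one line each. The angle between these lines is distributed as the angle between two independent uniform lines in $\mathbb R^\nu$. Finally apply a common random rotation. Separation follows from (8) and $(*)$ with $y=1/1600$.

Because of the rotation, the Gram matrix of the data is sufficient. It is a sum of independent contributions from the planes, the common coordinates and the orthogonal coordinates. Move from one hypothesis to the other one plane at a time.

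Under the first choice, the contribution of the current plane plus that of the orthogonal coordinates is the Gram matrix of a $\nu$-dimensional model with two independent spikes of strength $\theta$. Under the second choice, use the common coordinates instead. In the plane,

$$I+\theta uu^\top=(1+\theta)(I+\beta u_\perp u_\perp^\top),$$

so we obtain $1+\theta$ times the Gram matrix of such a model with spikes of strength $\beta$.

In either case one step compares $\mathsf M_{H+n}\otimes\mathsf M_H$ with $\mathsf M_H\otimes\mathsf M_{n+H}$. By Lemma 7 both are close to $\mathsf M_H\otimes\mathsf M_n\otimes\mathsf M_H$. The total distance over all steps is

$$\lesssim h\sqrt{Hn}/T_*\lesssim T/T_*+\sqrt{n/w_-},$$

which is at most $1/2$ for small $c_0$ and $c$. ∎

*Proof of Theorem 1.* Propositions 1 and 2 give the upper bounds. If $cw\ge1$, apply Lemmas 5, 6 and 8 with $n=\lfloor\min\{L,cw\}\rfloor$, and with $n=1$ for order-blind methods. If $cw<1$, the term $1/L$ already gives the lower bound. ∎

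## 7. Running Time

Algorithm 2 uses $O(ND\min\{D,L\})$ arithmetic operations, with the usual cost for a singular value decomposition. Algorithm 3 is exponential in the number of runs. We now give evidence that such a cost is unavoidable near the statistical threshold.

Fix $k\ge2$ and $\theta$, and let the subspaces be lines spanned by independent uniform unit vectors $u_1,\dots,u_k$. There are $M$ runs of length $L$, with known boundaries and independent uniform labels, and methods label whole runs. With $N=ML$ and $T=N/k$, let

$$L,M\to\infty,\qquad\theta^2T/D\to\lambda\in(0,\infty).$$

Constants in this section may depend on $k,\theta,\lambda$. A method is *consistent* if its SCE tends to zero in probability.

**Theorem 2.**

1. *If $\lambda<1$, no method is consistent.*
2. *If $\lambda>1$, there is a consistent method with running time $2^M\mathrm{poly}(N)$.*
3. *If $\lambda>k$, there is a consistent method with polynomial running time.*
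4. *If $\lambda<k$, every polynomial $f$ of degree at most $cM$ satisfies $\mathbb Ef(X)\le C(\mathbb Ef(W)^2)^{1/2}$, where $W$ is pure noise. If $\lambda>1$, any consistent method yields, at polynomial extra cost, a test of $X$ against $W$ with vanishing error.*

The value $\lambda=k$ is the threshold of ordinary PCA on the pooled data, which ignores order. The low-degree heuristic [16] interprets part 4 as saying that $1<\lambda<k$ requires time exponential in $M$, up to logarithmic factors in the exponent. That is superpolynomial even for runs of length $N^{0.99}$. This interpretation is conjectural, while the theorem is unconditional.

*Proof.* We use the following result [21]. Let $W$ be $D\times n$ standard Gaussian, with $n/D$ converging to a positive limit. Let $A$ be independent of $W$ and of fixed rank $r$, with $\sigma_i(A)^2/\sqrt{nD}\to\omega>1$ for $i\le r$. Then $\sigma_r(A+W)\ge\sqrt n+(1+c)\sqrt D$ with probability tending to one. If $r=1$, the squared overlap of the top left singular vectors of $A+W$ and $A$ tends to a constant $\rho>0$.

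For the samples of one label, $\omega=\sqrt\lambda$. For the pooled data, $\omega=\sqrt{\lambda/k}$. In parts 2 and 3, hold out a fixed fraction of each run, small enough to keep $\omega>1$.

*Part 1.* Reveal the labels of all runs but one. Each label then has $(1+o(1))T$ known samples. By Lemma 7, whichever label the remaining run has, the data law is within $o(1)$ of the law in which that run has its own independent line. So its label is guessed correctly with probability at most $1/k+o(1)$. A consistent method, matched to the revealed labels, would do better.

*Part 2.* For each of the $2^M$ sets of runs, compute the top left singular vector $v$ of its training samples. The set of runs with label $i$ gives $\langle v,u_i\rangle^2\to\rho$ and $\langle v,u_j\rangle\to0$ for $j\ne i$.

Let $\zeta_a(v)$ be the held-out average of $((v^\top x_t)^2-1)/(\theta\rho)$ in run $a$. It differs from $\langle v,u_{l_a}\rangle^2/\rho$ by more than $1/10$ with probability $O(1/L)$, independently over runs. For each fixed $\eta>0$ we have $4^M(C/L)^{\eta M}\to0$. So simultaneously for all $v$, only $o(M)$ runs deviate in this way.

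Keep $v$ if fewer than $M/(4k)$ runs have $\zeta_a(v)\in[1/4,3/4]$, and the set $\{a:\zeta_a(v)>1/2\}$ has size between $M/(2k)$ and $3M/(2k)$. The first condition puts every class, up to $o(M)$ runs, inside or outside that set. The second puts exactly one class inside. The vector of each true class is kept. A maximal family of kept sets with pairwise intersections below $M/(4k)$ therefore recovers all classes up to $o(M)$ runs.

*Part 3.* Let $V$ hold the top $k$ left singular vectors of the pooled training matrix $A+W$. For a unit $v$ in its range, $\|A^\top v\|\ge\sigma_k(A+W)-\|W\|\gtrsim\sqrt D$. Hence $\sigma_k(V^\top U)\gtrsim1$, where $U=[u_1,\dots,u_k]$.

The $k$ matrices $I+\theta V^\top u_iu_i^\top V$ are thus separated by a constant $c'$. For all but $o(M)$ runs, the held-out covariance of $V^\top x_t$ is within $o(1)$ of the correct one. Removing $k$ times the most populated ball of radius $c'/3$ centred at one of these covariances recovers the classes.

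*Part 4.* Let $A,A'$ be independent copies of the full signal matrix, and put $F=\langle A,A'\rangle$. By [16], the supremum of $(\mathbb Ef(X))^2/\mathbb Ef(W)^2$ over polynomials of degree at most $m$ equals $\sum_{j\le m}\mathbb EF^j/j!$. Write $a_t=\sqrt\theta z_tu_{l_t}$. Then

$$F=\theta\sum_{i,i'}c_{ii'}\langle u_i,u'_{i'}\rangle,\qquad c_{ii'}=\sum_{t:\,l_t=i,\ l'_t=i'}z_tz'_t .$$

Fix $\eta>0$ with $(1+\eta)^3\lambda<k$. Let $\mathcal E$ be the event that $\|U\|\le1+\eta$ and that $\sum z_t^2\le(1+\eta)T/k$ over each of these $k^2$ index sets. Chernoff bounds give $\Pr(\mathcal E^c)\lesssim e^{-c_1M}$.

The event $\mathcal E$ does not involve $z'$ or $u'$, so odd moments of $F$ vanish on it. Given $U,z,l,l'$ in $\mathcal E$, the $c_{ii'}$ are independent centred Gaussians with variance at most $(1+\eta)T/k$. Integrating over $u'$ and then $z'$ gives

$$\sum_{j\le m}\frac{\mathbb EF^j1_{\mathcal E}}{j!}\le\mathbb Ee^F1_{\mathcal E}\le\mathbb E\exp\Big(\frac{\theta^2(1+\eta)^2}{2D}\sum c_{ii'}^2\Big)1_{\mathcal E}\le\Big(1-\frac{(1+\eta)^3\theta^2T}{kD}\Big)^{-k^2/2}=O(1).$$

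For $2\le p\le2N$ we have $\|F\|_p\lesssim(\sqrt{pN}+p)\sqrt{p/D}\lesssim p$. By the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes $\lesssim e^{-c_1M/2}C^m$. This is bounded for $m\le cM$.

For the last claim, fix a small $\eta>0$. Declare "signal" if some output class with at most $(1+\eta)T$ samples has operator norm above $\sqrt{(1+\eta)T}+(1+\eta)\sqrt D$. Under pure noise, a union bound over sets of runs shows that this has probability at most $2^Me^{-\eta^2D/2}\to0$.

Under the model, a true class has norm at least $\sqrt T+(1+c)\sqrt D$. Its top right singular vector is uniform on the sphere, so deleting any $o(N)$ of its columns lowers the norm by $o(\sqrt D)$. Adding columns cannot lower it. A consistent output therefore triggers the test. ∎

## 8. Conclusion

We have determined the minimax error of ordered subspace segmentation, for both unique and reoccurring subspaces. Order relaxes the requirement $w=O(1)$ to $w=o(L)$. This gain is available in linear time when each subspace occurs once, and reoccurrence creates a gap between the statistical and low-degree thresholds.

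The results assume isotropic Gaussian coefficients, comparable run lengths, and known $d$, $\theta$ and noise level. Three questions remain open: the rate inside the constant-factor window around $T_*$, the rate below one error per run, and whether the reoccurring rate can be attained up to $k$-dependent constants in polynomial time.
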